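# Unbiased Approximate Cross-Validation at the Optimal Rate: Supervised, Semi-supervised and Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu and Liu proved that $t$-fold cross-validation (CV) for a smooth, strongly convex objective with pointwise and pairwise losses can be approximated from one fit with error $O(t^{-2})$. Under the same smoothness and convexity, we construct a single-fit estimator that is exactly unbiased for the CV score. With $O(N)$ additional loss evaluations in expectation, shared among all folds, its root mean square error is $O(t^{-2}N^{-1/2})$ for every partition. For a random partition of $n$ points it is $O((nt)^{-1}N^{-1/2})$. Both bounds hold on every dataset and are independent of the dimension. At the cost of one further pass over the loss terms, the leave-one-out error falls from $n^{-2}$ to $n^{-5/2}$ in supervised learning and to $n^{-3}$ in pairwise learning. We prove matching lower bounds, up to a polylogarithm of the number of passes when the partition is random. We also show that deterministic methods need $\Omega(t)$ passes to improve on $t^{-2}$.

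## CCS CONCEPTS

• **Computing methodologies** → **Cross-validation**; **Semi-supervised learning settings**.

## KEYWORDS

cross-validation, pairwise learning, multilevel Monte Carlo, lower bounds

## 1 INTRODUCTION

Cross-validation fits one model per fold. Approximate CV fits a single model and extrapolates from it. Zhu and Liu [19] developed this idea for a framework containing supervised, semi-supervised and pairwise learning. Their Theorems 4.4–4.6 bound the error by $O(t^{-2})$ when the objective is strongly convex and the losses have three bounded derivatives. For a given number of folds, this bound does not decrease with the sample size.

The same order appears throughout the literature on Newton steps and the infinitesimal jackknife [4, 8, 18]; see [11] for an earlier semi-supervised method. Higher-order expansions reach $O(t^{-k})$, but they require a Lipschitz $k$-th derivative [7, 18]. Rubinstein and Hopkins [17] found the sharp parameter error of a Newton step in Gaussian logistic regression. It is $\widetilde\Theta(md/n^2)$ when $m$ random points are deleted and $m,d\ll\sqrt n$. High-dimensional analyses [5, 10, 15] treat leave-one-out CV under a model for the covariates. Magnusson et al. [12] remove the bias of an approximate score by computing a random sample of folds exactly, which in our setting means refitting those folds.

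We remove the bias by sampling individual loss terms, so that the Monte Carlo error decreases with the number of terms evaluated. Let $s$ be the number of labeled points and $p$ the number of points in the pairwise loss. Table 1 shows the rates when the extra work is of the order of one pass.

**Table 1: Error in approximating $t$-fold CV with three bounded derivatives.** Our entries are root mean square errors.

| Setting | Zhu and Liu [19] | Ours, any folds | Ours, random folds | Ours, leave-one-out |
|---|---|---|---|---|
| Supervised | $t^{-2}$ | $t^{-2}s^{-1/2}$ | $t^{-1}s^{-3/2}$ | $s^{-5/2}$ |
| Semi-supervised | $t^{-2}$ | $t^{-2}p^{-1}$ | $t^{-1}s^{-1}p^{-1}$ | $s^{-2}p^{-1}$ |
| Pairwise | $t^{-2}$ | $t^{-2}p^{-1}$ | $t^{-1}p^{-2}$ | $p^{-3}$ |

Our contributions are the following.

(1) **An Unbiased Estimator.** One construction covers all three settings. Its expectation is the exact CV score, even when the single fit has not converged.

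(2) **Faster Rates.** For every smoothness order $k\ge2$, the error is $O(t^{-k}N^{-1/2})$, and $O((nt)^{-k/2}N^{-1/2})$ for random folds (Theorem 4.4). The case $k=2$ improves the theorem of [19]. Larger $k$ improve the higher-order rates of [7, 18].

(3) **Optimality.** These rates are optimal at every budget up to a constant fraction of one pass per fold, apart from a polylogarithm of the number of passes for random folds. Randomization is necessary (Theorem 4.5).

(4) **Less Smoothness.** At the price of one logarithm and of exact unbiasedness, the bounds extend to constraints, non-smooth regularizers and losses without second derivatives (Theorem 5.1).

Several tools are borrowed. Taylor control variates are used in [3, 9]. Debiasing by a random level follows Rhee and Glynn [16]. Blanchet, Glynn and Pei [6] applied it to minimizers, using exact solutions of sampled problems and an asymptotic analysis. Asi et al. [1] gave a dimension-free, nearly unbiased version with logarithmic overhead, on which Theorem 5.1 is based. To avoid both the bias and the logarithm, we add an adjoint correction of the kind used for differential equations [13]. The lower bounds use Bakhvalov's averaging method [2].

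Section 2 states the framework and Section 3 the estimator. Section 4 contains the error bounds, Section 5 the extensions and Section 6 the applications. All proofs are in the supplementary material after the references.

## 2 A UNIFIED FRAMEWORK

### 2.1 A General Form

We use the objective of [19]. The pointwise loss runs over an index set $\mathcal S$ of size $s$, and the symmetric pairwise loss over a set $\mathcal P$ of size $p$. One of these sets, of size $n=mt$ with $t\ge2$, is split into folds. For an $m$-element subset $W$ of that set and $\theta\in\mathbb R^d$, let

$$
L_W(\theta)=\frac{\gamma_S}{s-m}\sum_{j\in\mathcal S\setminus W}\ell_s(z_j;\theta)+\frac{\gamma_P}{(p-m)^2}\sum_{j,j'\in\mathcal P\setminus W}\ell_p(z_j,z_{j'};\theta),\qquad F_W=L_W+r,
$$

where $r=\gamma_IR$ is the regularizer. We call the functions $\gamma_S\ell_s(z_j;\cdot)$ and $\gamma_P\ell_p(z_j,z_{j'};\cdot)$ *training terms*, and write $M$ for their number. A *pass* is $M$ evaluations.

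Given folds $W_1,\dots,W_t$, put $L_i=L_{W_i}$, $F_i=F_{W_i}$ and $\theta_i=\arg\min F_i$. Let $V_i$ be the average of the *validation terms* of fold $i$. The target is

$$
t\text{-CV}=\frac1t\sum_{i=1}^tV_i(\theta_i).
$$

Our single fit is

$$
\bar\theta=\arg\min\bar F,\qquad \bar F=\bar L+r,\qquad \bar L=\mathbb E_WL_W,
$$

where $W$ is uniform. This is an ordinary weighted fit. Each pointwise term has weight $1/s$, and the pair $(j,j')$ has weight $\Pr(j,j'\notin W)/(p-m)^2$. In supervised learning, $\bar\theta$ equals the usual full-data fit $\hat\theta(\mathbf 1)$. Section 5.2 covers the use of $\hat\theta(\mathbf 1)$ in the other settings.

**Assumption $A_k$.** There are constants $c\ge\sigma>0$ such that, in Euclidean and operator norms:

- (a) every $F_W$ is $\sigma$-strongly convex;
- (b) every training term $f$ has $\|\nabla f(\bar\theta)\|\le c$, and $\nabla f,\dots,\nabla^kf$ are $c$-Lipschitz;
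- (c) every validation term $v$ has $\|\nabla v(\bar\theta)\|\le c$, and $\nabla v$ is $c$-Lipschitz;
- (d) $\nabla^2r$ exists and is $c$-Lipschitz.

On $\mathbb R^d$, Assumption $A_2$ follows from the hypotheses of [19, Lemma 4.3] and the bounds on the evaluation loss needed in their Eq. (18). Restricted parameter sets are treated in Section 5.1. Throughout, $C$ and $O(\cdot)$ hide constants depending only on $\sigma,c,k$.

### 2.2 Examples

*2.2.1 Supervised learning.* Here $\gamma_P=0$ and $n=M=s$. The validation terms are $\ell_e(z_j;\cdot)$ for $j\in W_i$.

*2.2.2 Semi-supervised learning.* The labeled set $\mathcal S\subseteq\mathcal P$ is split, so $n=s$ and $M=s+p^2$. The validation terms are as in the supervised case.

*2.2.3 Pairwise learning.* Here $\gamma_S=0$, $n=p$ and $M=p^2$. The validation terms are $\ell_e(z_j,z_{j'};\cdot)$ for $j,j'\in W_i$.

## 3 FAST UNBIASED CROSS-VALIDATION

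### 3.1 Taylor Expansion as a Control Variate

Fix a fold $i$. A *sample* $\xi$ consists of one pointwise term of $L_i$, one pairwise term of $L_i$ and one validation term $v_\xi$, each chosen uniformly. A type of term that is absent is omitted. Let $\ell_\xi$ be the sum of the chosen training terms, so that $\mathbb E\ell_\xi=L_i$ and $\mathbb Ev_\xi=V_i$.

Let $T_\xi$ and $T_i$ be the degree-$k$ Taylor polynomials of $\ell_\xi$ and $L_i$ at $\bar\theta$. Then

$$
G_\xi=\nabla T_i+\nabla(\ell_\xi-T_\xi)
$$

is unbiased for $\nabla L_i$. Define

$$
\rho_i=\frac1n+\frac{\|\nabla F_i(\bar\theta)\|}{\sigma},
$$

and let $\Pi$ be the projection onto the ball of radius $\rho_i$ about $\bar\theta$. By strong convexity, this ball contains $\theta_i$. On it, the noise in $G_\xi$ is only $O(\rho_i^k)$.

### 3.2 General Calculation Form

Put $\eta=\sigma/(4c^2)$ and $q=(1+\eta\sigma)^{-1/2}$. Let $J$ be the least integer with $q^J\le1/4$, and define

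$$
\operatorname{Step}_r(x,g)=\arg\min_y\Big\{r(y)+\langle g,y\rangle+\frac{\|y-x\|^2}{2\eta}\Big\}.
$$

**Initial point.** Starting from $\bar\theta$, apply $x\leftarrow\operatorname{Step}_r(\Pi x,\nabla T_i(\Pi x))$ a total of $J_0=1+\lceil(k-1)\log n/\log(1/q)\rceil$ times. Call the result $x_0=x_0^{(i)}$, and set $u_0=0$. This uses the losses only through $T_i$.

**Level $l\ge1$.** Each average below is over a fresh batch of $4^l$ independent samples.

1. Starting from $x_{l-1}$, apply $x\leftarrow\operatorname{Step}_r(\Pi x,\operatorname{avg}G_\xi(\Pi x))$ a total of $J$ times to obtain $x_l$.
2. Let $r_l(u)=\frac12\langle u,\nabla^2r(x_l)u\rangle$. Let $\Pi_l$ project onto the ball of radius $c(1+\|x_l-\bar\theta\|)/\sigma$ about $0$. Starting from $u_{l-1}$, apply
$$u\leftarrow\operatorname{Step}_{r_l}\big(\Pi_lu,\ \operatorname{avg}[\nabla^2\ell_\xi(x_l)\Pi_lu-\nabla v_\xi(x_l)]\big)$$
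a total of $J$ times to obtain $u_l$.
3. With $\Phi_\xi(x,u)=v_\xi(x)-\langle u,G_\xi(x)+\nabla r(x)\rangle$, set
$$\Delta_l^{(i)}=\operatorname{avg}\big[\Phi_\xi(x_l,u_l)-\Phi_\xi(x_{l-1},u_{l-1})\big].$$

**The estimator.** Draw a uniform fold $I$ and an independent level $K\ge1$ with $\Pr(K=l)=\pi_l=7\cdot8^{-l}$. Run levels $1,\dots,K$ on fold $I$, and put $Y=\Delta_K^{(I)}/\pi_K$. With independent copies $Y_1,\dots,Y_N$, define

$$
t\text{-UCV}=\frac1t\sum_{i=1}^tV_i(x_0^{(i)})+\frac1N\sum_{j=1}^NY_j.\tag{1}
$$

### 3.3 Complexity Analysis

The first term of (1) needs one fit, the derivatives of each training term at $\bar\theta$, and one evaluation of each validation term. One copy of $Y$ needs $\sum_l\pi_l\,O(4^l)=O(1)$ further evaluations in expectation. Thus the correction costs $O(N)$ in total, whatever the number of folds.

For $k=2$ and a ridge penalty, the expected arithmetic outside the fit and the evaluations is $O((M+t\log n+N)d^2)$. Indeed, each training term touches at most two folds, so all the $T_i$ can be assembled in $O(Md^2)$ operations. When $N\le M$, the total is within a logarithm of the cost of forming one Hessian. We have not optimized the constants; for example, $J$ is of order $(c/\sigma)^2$.

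## 4 ERROR ANALYSIS

### 4.1 Unified Error Analysis

Assume $A_k$ with $k\ge2$, and write $\|X\|_{L^a}=(\mathbb E\|X\|^a)^{1/a}$. We first bound how far deleting a fold can move the fit.

**Lemma 4.1.** *For every partition, $\rho_i\le C/t$. For a uniformly random partition, $\|\rho_i\|_{L^{2k}}\le C/\sqrt{nt}$.*

In the next two lemmas the partition and the fold are fixed. Put $u^*=\nabla^2F_i(\theta_i)^{-1}\nabla V_i(\theta_i)$.

**Lemma 4.2.** *For all $l\ge0$, we have $\|x_l-\bar\theta\|\le C\rho_i$ and $\|u_l\|\le C$ surely. Moreover,*

$$
\|x_l-\theta_i\|_{L^4}+\|\nabla F_i(x_l)\|_{L^4}\le C\rho_i^k2^{-l},\qquad\|u_l-u^*\|_{L^4}\le C2^{-l}.
$$

**Lemma 4.3.** *For all $l\ge1$, $\|\Delta_l^{(i)}\|_{L^2}\le C\rho_i^k4^{-l}$. Furthermore, $\sum_{l\ge1}\mathbb E\Delta_l^{(i)}=V_i(\theta_i)-V_i(x_0)$.*

**Remark 1.** Without the adjoint variable $u_l$, the level differences would decay only as $2^{-l}$, at a cost of $4^l$. That is too slow to give finite variance and finite expected cost together. The adjoint cancels the first-order error and yields the decay $4^{-l}$.

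### 4.2 Error Bounds of Unbiased CV

**Theorem 4.4 (Main theorem).** *Assume $A_k$ with $k\ge2$, and let $N\ge1$. In each of the three settings, the correction in (1) uses $O(N)$ evaluations in expectation. For every dataset and every partition,*

$$
\mathbb E[t\text{-UCV}]=t\text{-CV},\qquad\|t\text{-UCV}-t\text{-CV}\|_{L^2}\le\frac{C}{t^k\sqrt N}.
$$

*If the partition is uniformly random and is included in the expectation, then for every dataset*

$$
\|t\text{-UCV}-t\text{-CV}\|_{L^2}\le\frac{C}{(nt)^{k/2}\sqrt N}.
$$

Taking $k=2$ and $N$ proportional to $M$ gives Table 1. Its last column is the case $t=n$.

**Remark 2.** In the second bound, the target is still the CV score of the realized partition. The gain from $t^{-2}$ to $(nt)^{-1}$ comes from cancellation within a random fold, as in [17]. The further factor $N^{-1/2}$ comes from the correction.

### 4.3 Lower Bounds

We give an algorithm the following for free: the partition, the regularizer, the validation terms, the fits $\bar\theta$ and $\hat\theta(\mathbf 1)$, and all derivatives of all training terms at those fits. A *query* returns the value and all derivatives of one training term at one point. Queries may be adaptive, and other computation is unrestricted.

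**Theorem 4.5.** *Let $k\ge1$, and fix one of the three settings and its sizes $s,p,t$. Consider all instances, in any dimension, that satisfy $A_k$ with $\sigma=1/2$ and $c=2$. There is $c_k>0$, depending only on $k$, for which the following hold.*

*(a) Every deterministic algorithm making at most $Mt/32$ queries has error at least $c_kt^{-k}$ on some instance and partition.*

*(b) Let $N$ be an integer with $1\le N\le Mt/4096$. Every randomized algorithm making at most $N$ queries in expectation has root mean square error at least $c_kt^{-k}N^{-1/2}$ on some instance and partition.*

*(c) For every algorithm as in (b), there is an instance on which its root mean square error under a uniformly random partition is at least*

$$
\frac{c_k}{(nt)^{k/2}\sqrt N\,\log^{2k}(2+N/M)}.
$$

**Remark 3.** Part (a) shows that the rate of [19] is optimal among deterministic methods, so a better rate must be a probabilistic one. Part (b) matches Theorem 4.4 up to a constant, and so does part (c) when $N=O(M)$. Some restriction on $N$ is needed, since $O(Mt\log(1/\epsilon))$ queries refit every fold to accuracy $\epsilon$.

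## 5 EXTENSIONS

### 5.1 Non-smooth Objectives

**Theorem 5.1.** *Let $k\ge1$, and let $r$ be any proper closed convex function, possibly including the indicator of a parameter set. Assume parts (a)–(c) of $A_k$, with the Lipschitz bounds required only on the domain of $r$. For every $N\ge2$, there is a single-fit estimator using $O(N)$ additional evaluations in expectation whose root mean square error is at most*

$$
\frac{C\log N}{t^k\sqrt N}\ \text{ for every partition},\qquad\frac{C\log N}{(nt)^{k/2}\sqrt N}\ \text{ for a random partition}.
$$

### 5.2 Non-convergence

**Corollary 5.2.** *Let $k\ge2$. Replace $\bar\theta$, both in $A_k$ and in the estimator, by a point $\tilde\theta$ chosen before the partition with $\|\nabla\bar F(\tilde\theta)\|\le\epsilon\le2c$. The estimator remains unbiased for the exact $t$-CV. The two bounds of Theorem 4.4 become*

$$
C(t^{-1}+\epsilon)^kN^{-1/2}\qquad\text{and}\qquad C\big((nt)^{-1/2}+\epsilon\big)^kN^{-1/2}.
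$$

*For $\tilde\theta=\hat\theta(\mathbf 1)$, one may take $\epsilon=0$ in supervised learning, $\epsilon=4cm/p$ in semi-supervised learning and $\epsilon=4c/(pt)$ in pairwise learning.*

**Remark 4.** The usual full-data fit therefore attains every bound of Theorem 4.4, except possibly the random-fold bound in semi-supervised learning. It attains that one too when $p\ge s\sqrt m$.

## 6 APPLICATIONS

### 6.1 Semi-supervised and Pairwise Learning

Consider linear predictors with bounded features and graph weights, and a fixed ridge penalty.

**Example 1: Logistic losses.** Laplacian-regularized logistic regression and pairwise logistic ranking satisfy $A_k$ for every $k$. With Hessians alone and $N=M$, they attain the second and third rows of Table 1, respectively.

**Example 2: LapSVM.** The squared hinge loss is not twice differentiable, but it satisfies $A_1$. Theorem 5.1 with $N=M$ gives error $O(\log p/(p\sqrt{st}))$ for random folds, without smoothing the loss.

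### 6.2 Model Selection

**Corollary 6.1.** *Let $\Gamma$ be a finite set of models satisfying $A_k$, $k\ge2$, with common constants. Score each by the median of $\lceil8\log(|\Gamma|/\delta)\rceil$ independent copies of (1), all using one fit of that model. With probability at least $1-\delta$, the model with the lowest score has exact CV error within $Ct^{-k}N^{-1/2}$ of the minimum over $\Gamma$.*

## 7 CONCLUSION

The rate $t^{-2}$ is the limit of deterministic approximate CV with three bounded derivatives. Sampling individual loss terms removes the bias and gains the optimal factor $N^{-1/2}$ in supervised, semi-supervised and pairwise learning. Our results are theoretical. The practical performance of the estimator and the best dependence on $c/\sigma$ remain to be studied.

## SUPPLEMENTARY MATERIAL

## A PROOFS OF THE UPPER BOUNDS

### A.1 Two Tools

Let $(X_j)$ be a martingale in a Hilbert space with $X_0=0$ and increments of norm at most $\delta$. Pinelis [14, Theorem 3.5] shows that $\Pr(\|X_b\|\ge z)\le2\exp(-z^2/(2b\delta^2))$. Integrating gives

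$$
\|X_b\|_{L^a}\le C_a\delta\sqrt b,\tag{2}
$$

where $C_a$ depends only on $a$.

The second tool is a standard estimate for inexact proximal steps. We prove it because we assume convexity only of the sum.

**Lemma A.1.** *Let $f=h+r$ be proper, closed and $\sigma$-strongly convex, with minimizer $x^*$. Let $\nabla h$ be $2c$-Lipschitz on the domain of $r$. For $x$ in that domain, put $x^+=\operatorname{Step}_r(x,\nabla h(x)+\zeta)$. Then*

$$
\|x^+-x^*\|\le q\|x-x^*\|+2\eta\|\zeta\|.
$$

*If $r$ is differentiable, then also $\|\nabla f(x^+)\|\le C(\|x-x^*\|+\|\zeta\|)$.*

*Proof.* Since $1/\eta\ge2c$, the objective defining the step is $f$ plus a convex differentiable function. It therefore has a unique minimizer, and

$$
g:=(x-x^+)/\eta+\nabla h(x^+)-\nabla h(x)-\zeta\in\partial f(x^+).
$$

Write $e=\|x-x^*\|$, $e_+=\|x^+-x^*\|$ and $z=\|x-x^+\|$. Strong convexity gives $\sigma e_+^2\le\langle g,x^+-x^*\rangle$. Multiplying by $2\eta$,

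$$
2\eta\sigma e_+^2\le e^2-e_+^2-z^2+4\eta cze_++2\eta\|\zeta\|e_+.
$$

Now $-z^2+4\eta cze_+\le4\eta^2c^2e_+^2=\eta\sigma e_+^2$. Hence $(1+\eta\sigma)e_+^2\le e^2+2\eta\|\zeta\|e_+$, which implies the first claim. The second follows from $\|g\|\le(1/\eta+2c)(e+e_+)+\|\zeta\|$. ∎

### A.2 Proof of Lemma 4.1

Put $g(W)=\nabla L_W(\bar\theta)$. Since $\nabla\bar F(\bar\theta)=0$, we have $\nabla F_W(\bar\theta)=g(W)-\mathbb Eg$.

Swapping one element of $W$ replaces one pointwise term and at most $2(p-m)$ pairwise terms. The pointwise part of $g$ changes by at most $2c/(s-m)$, and the pairwise part by at most $4c/(p-m)$. As $m\le n/2$, the total change is at most $12c/n$. Any two $m$-sets are connected by at most $m$ swaps. Therefore $\|g(W)-\mathbb Eg\|\le12c/t$.

For uniform $W$, reveal its elements one at a time and form the Doob martingale of $g(W)-\mathbb Eg$. Given the earlier elements, couple two choices of the next element by transposing them. The completed sets are then equal or differ by one swap. So the increments have norm at most $12c/n$, and (2) gives

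$$
\|g(W)-\mathbb Eg\|_{L^{2k}}\le C\sqrt m/n=C/\sqrt{nt}.
$$

Both claims follow because $1/n\le1/\sqrt{nt}\le1/t$. ∎

### A.3 Proof of Lemma 4.2

Write $\rho=\rho_i$, and note that $\rho\le C$ by Lemma 4.1. Put

$$
Z_\xi=G_\xi-\nabla L_i=\nabla(\ell_\xi-T_\xi)-\nabla(L_i-T_i).
$$

On any ball of radius $O(\rho)$ about $\bar\theta$, Taylor's theorem and $A_k$ give

$$
\|\nabla T_i-\nabla L_i\|+\|Z_\xi\|\le C\rho^k,\qquad\|\nabla Z_\xi\|\le C,\qquad\|\nabla v_\xi\|\le C.\tag{3}
$$

*The iterates $x_l$.* The projection $\Pi$ does not increase the distance to $\theta_i$. Every step has gradient error at most $C\rho^k$. Lemma A.1 therefore places every iterate within $2\rho+C\rho^k\le C\rho$ of $\theta_i$.

After $j$ initialization steps, the distance to $\theta_i$ is at most $q^j\rho+C\rho^k$. For $j\ge J_0-1$ we have $q^j\le n^{1-k}\le\rho^{k-1}$. So $x_0$ and its predecessor lie within $C\rho^k$ of $\theta_i$. The second part of Lemma A.1 gives $\|\nabla F_i(x_0)\|\le C\rho^k$.

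At level $l$, each gradient error is, conditionally on the past, an average of $4^l$ independent centered vectors of norm at most $C\rho^k$. By (2), its $L^4$ norm is at most $C\rho^k2^{-l}$. Consequently

$$
\|x_l-\theta_i\|_{L^4}\le\tfrac14\|x_{l-1}-\theta_i\|_{L^4}+C\rho^k2^{-l}.
$$

Multiplying by $2^l$ and inducting gives $\|x_l-\theta_i\|_{L^4}\le C\rho^k2^{-l}$. The intermediate iterates of level $l$ obey the same bound with a larger constant. Applying the second part of Lemma A.1 to the last step bounds $\|\nabla F_i(x_l)\|_{L^4}$.

*The iterates $u_l$.* Step 2 is an instance of Lemma A.1 for the quadratic

$$
u\mapsto\tfrac12\langle u,\nabla^2F_i(x_l)u\rangle-\langle\nabla V_i(x_l),u\rangle,
$$

with $r_l$ in place of $r$. Its minimizer is $w(x_l)$, where $w(x)=\nabla^2F_i(x)^{-1}\nabla V_i(x)$. This minimizer lies in the ball defining $\Pi_l$, whose radius is at most $C$. Thus the sampled gradients and all iterates $u$ are bounded by $C$. By (2), each batch error has $L^4$ norm at most $C2^{-l}$.

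The identity

$$
w(x)-u^*=\nabla^2F_i(x)^{-1}\big[\nabla V_i(x)-\nabla V_i(\theta_i)-(\nabla^2F_i(x)-\nabla^2F_i(\theta_i))u^*\big]
$$

shows that $\|w(x)-u^*\|\le C\|x-\theta_i\|$. Hence

$$
\begin{aligned}
\|u_l-u^*\|_{L^4}&\le\tfrac14\|u_{l-1}-u^*\|_{L^4}+\tfrac54\|w(x_l)-u^*\|_{L^4}+C2^{-l}\\
&\le\tfrac14\|u_{l-1}-u^*\|_{L^4}+C2^{-l}.
\end{aligned}
$$

Induction from $\|u_0-u^*\|\le C$ completes the proof. ∎

### A.4 Proof of Lemma 4.3

Let $\Phi(x,u)=\mathbb E_\xi\Phi_\xi(x,u)=V_i(x)-\langle u,\nabla F_i(x)\rangle$. Put $e=x-\theta_i$ and $H=\nabla^2F_i(\theta_i)$. Since $Hu^*=\nabla V_i(\theta_i)$,

$$
\begin{aligned}
\Phi(x,u)-V_i(\theta_i)={}&\big[V_i(x)-V_i(\theta_i)-\langle\nabla V_i(\theta_i),e\rangle\big]\\
&-\langle u^*,\nabla F_i(x)-He\rangle-\langle u-u^*,\nabla F_i(x)\rangle.
\end{aligned}
$$

The first two terms are $O(\|e\|^2)$, because $\nabla V_i$ and $\nabla^2F_i$ are Lipschitz and $\nabla F_i(\theta_i)=0$. Hölder's inequality and Lemma 4.2 give

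$$
\|\Phi(x_l,u_l)-V_i(\theta_i)\|_{L^2}\le C\rho^k4^{-l}.\tag{4}
$$

Condition on the iterates. Then $\Delta_l$ is an average of $4^l$ independent variables with mean $\Phi(x_l,u_l)-\Phi(x_{l-1},u_{l-1})$. By (4), this mean has $L^2$ norm at most $C\rho^k4^{-l}$. A centered summand equals

$$
(v_\xi-V_i)(x_l)-(v_\xi-V_i)(x_{l-1})-\langle u_l-u_{l-1},Z_\xi(x_l)\rangle-\langle u_{l-1},Z_\xi(x_l)-Z_\xi(x_{l-1})\rangle.
$$

By (3), its absolute value is at most $C\|x_l-x_{l-1}\|+C\rho^k\|u_l-u_{l-1}\|$. By Lemma 4.2, this has $L^2$ norm at most $C\rho^k2^{-l}$. Averaging $4^l$ conditionally independent summands contributes another factor $2^{-l}$, which proves the first claim.

The expectations of the $\Delta_l$ telescope. Since $\Phi(x_0,u_0)=V_i(x_0)$, the second claim follows from (4). ∎

### A.5 Proof of Theorem 4.4

Fix the partition. Lemma 4.3 gives

$$
\mathbb EY^2=\frac1t\sum_i\sum_{l\ge1}\frac{\mathbb E(\Delta_l^{(i)})^2}{\pi_l}\le\frac Ct\sum_i\rho_i^{2k}\sum_{l\ge1}\frac{8^l}{16^l}\le\frac Ct\sum_i\rho_i^{2k}.
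$$

In particular $Y$ is integrable, and

$$
\mathbb EY=\frac1t\sum_i\sum_{l\ge1}\mathbb E\Delta_l^{(i)}=t\text{-CV}-\frac1t\sum_iV_i(x_0^{(i)}).
$$

So (1) is unbiased, with variance at most $\frac C{Nt}\sum_i\rho_i^{2k}$. Both error bounds now follow from Lemma 4.1. The cost was computed in Section 3.3. ∎

### A.6 Proofs for Sections 5 and 6

*Proof of Theorem 5.1.* The vector $\nabla L_i(\bar\theta)-\nabla\bar L(\bar\theta)$ is a subgradient of $F_i$ at $\bar\theta$. Use it in place of $\nabla F_i(\bar\theta)$ to define $\rho_i$. The ball still contains $\theta_i$, and the proof of Lemma 4.1 is unchanged.

Run only the initialization and Step 1. The iterates stay in the domain of $r$, since $\Pi x$ lies on the segment from $x$ to $\bar\theta$. The bounds $\|x_l-\bar\theta\|\le C\rho_i$ and $\|x_l-\theta_i\|_{L^4}\le C\rho_i^k2^{-l}$ used only the first inequalities of (3) and Lemma A.1. They therefore hold here for every $k\ge1$.

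Following [1], truncate at level $\Lambda=\lceil\log_4N\rceil$ and take $\pi_l\propto4^{-l}$ on $\{1,\dots,\Lambda\}$. Let $\Delta_l=v_\xi(x_l)-v_\xi(x_{l-1})$ for one fresh sample, so that $\mathbb E\Delta_l^2\le C\rho_i^{2k}4^{-l}$.

One copy of $Y$ then has expected cost $O(\Lambda)$ and second moment at most $C\Lambda t^{-1}\sum_i\rho_i^{2k}$. By telescoping, the bias is at most $C2^{-\Lambda}t^{-1}\sum_i\rho_i^k$. Averaging $\lceil N/\Lambda\rceil$ copies costs $O(N)$ and gives mean square error at most $C\Lambda^2(Nt)^{-1}\sum_i\rho_i^{2k}$. Apply Lemma 4.1. ∎

*Proof of Corollary 5.2.* We have $\nabla F_i(\tilde\theta)=\nabla L_i(\tilde\theta)-\nabla\bar L(\tilde\theta)+\nabla\bar F(\tilde\theta)$. So the bounds of Lemma 4.1 increase by at most $\epsilon/\sigma$, and still $\rho_i\le C$. Optimality of $\bar\theta$ was used nowhere else.

The objective $\bar F$ and the full-data objective differ only in their probability weights on pairs. Hence $\|\nabla\bar F(\hat\theta(\mathbf 1))\|$ is at most $2c$ times the total variation distance between those weights. That distance is at most $1-(1-m/p)^2\le2m/p$. In pairwise learning, both weightings are uniform on the diagonal and uniform off it. The distance is then the difference of the diagonal masses, $1/(p-m)-1/p\le2/(pt)$. ∎

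*Proof of Corollary 6.1.* By Chebyshev's inequality, each copy lies within twice the bound of Theorem 4.4 with probability at least $3/4$. By Hoeffding's inequality, the median of $b$ copies fails to do so with probability at most $e^{-b/8}$. Take a union bound over $\Gamma$. ∎

## B PROOF OF THEOREM 4.5

We add small bumps with unknown signs to the training terms. The bumps vanish near the full-data fit but affect the fold fits. In this section, $C$ depends only on $k$.

### B.1 The Instances

Write $\theta=(x,y)\in\mathbb R^D\times\mathbb R$. Take $r=\frac12\|\theta\|^2$, and let every validation term be $-y$. Attach a unit vector $a_j\in\mathbb R^D$ to each of the $n$ points being split. Let $\bar a_0$ be the mean of these vectors, and $\bar a_i$ their mean outside $W_i$.

We will choose a scale $h\le1$ and a locally finite family of disjoint *cells* $Q\subset\mathbb R^D$ covering $\bar a_1,\dots,\bar a_t$. Each cell has a smooth bump $b_Q$ with values in $[0,1]$, compactly supported in its interior. We require $\|\nabla^jb_Q\|\le Ch^{-j}$ for $j\le k+1$, and that all bumps vanish near $\bar a_0$.

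A *carrier* $\tau$ is a point in supervised learning. In the other two settings it is an unordered pair from $\mathcal P$, with repetition allowed. Let $\omega_{i\tau}$ be its total weight in $L_i$, taking the nonzero coefficients among $\gamma_S,\gamma_P$ to be $1$. In every setting,

$$
\sum_\tau\omega_{i\tau}=1,\qquad0\le\omega_{i\tau}\le16/M.
$$

Fix a smooth compactly supported function $\chi$ with $\chi(y)=y$ on $[-1,1]$. For coefficients $\varepsilon_{\tau Q}\in[-1,1]$, define

$$
\psi_\tau(x,y)=Ah\,\chi(y/h)\sum_Q\varepsilon_{\tau Q}b_Q(x),\qquad A=\kappa h^k.
$$

The training terms are as follows.

- Supervised: $\ell_s(z_j)=-\langle a_j,x\rangle+\psi_j$.
- Semi-supervised: $\ell_s(z_j)=-\langle a_j,x\rangle$ and $\ell_p(z_j,z_{j'})=\psi_{\{j,j'\}}$.
- Pairwise: $\ell_p(z_j,z_{j'})=-\frac12\langle a_j+a_{j'},x\rangle+\psi_{\{j,j'\}}$.

For $j\le k+1$, we have $\|\nabla^j\psi_\tau\|\le C\kappa h^{k+1-j}\le C\kappa$. Choose $\kappa\le1$ small, depending only on $k$. Then $A_k$ holds with $\sigma=1/2$ and $c=2$.

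The point $(\bar a_0,0)$ is stationary for both $\bar F$ and the full-data objective, so it equals both fits. The free information is therefore independent of the coefficients. The answer to any one query depends on at most one coefficient.

### B.2 How CV Depends on the Coefficients

Let $Q$ be the cell containing $\bar a_i$, and put $\alpha=\sum_\tau\omega_{i\tau}\varepsilon_{\tau Q}\in[-1,1]$. Let $x(\alpha)$ minimize

$$
\tfrac12\|x-\bar a_i\|^2-\tfrac12A^2\alpha^2b_Q(x)^2.
$$

This function is strongly convex for small $\kappa$. It is positive outside $Q$ and nonpositive at $\bar a_i$, so $x(\alpha)\in Q$. Since $A\le h$, differentiation shows that $\big(x(\alpha),-A\alpha b_Q(x(\alpha))\big)$ is stationary for $F_i$. Hence

$$
V_i(\theta_i)=A\alpha\,b_Q(x(\alpha)).\tag{5}
$$

Adding the optimality inequalities for two values of $\alpha$ shows that $b_Q(x(\alpha))$ is nondecreasing in $\alpha^2$. At $\alpha=0$ it equals $b_Q(\bar a_i)$. It follows that $V_i(\theta_i)-A\alpha b_Q(\bar a_i)$ is nondecreasing in $\alpha$.

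Define $\mu_{\tau Q}=\frac1t\sum_i\omega_{i\tau}b_Q(\bar a_i)$, so that $\sum_{\tau,Q}\mu_{\tau Q}\le1$. We have shown that

$$
t\text{-CV}-A\sum_{\tau,Q}\mu_{\tau Q}\varepsilon_{\tau Q}\quad\text{is nondecreasing in every coefficient.}\tag{6}
$$

### B.3 An Averaging Lemma

**Lemma B.1.** *Fix a partition. Suppose that the vectors and cells, possibly random, satisfy*

$$
\mathbb E\sum_{\tau,Q}\mu_{\tau Q}\ge\frac14,\qquad\mathbb E\sum_{\tau,Q}\mu_{\tau Q}^2\le\frac1{128N}.
$$

*Put $B=256N$. Give each $(\tau,Q)$ an independent uniform label in $\{1,\dots,B\}$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_B$, and let $\varepsilon_{\tau Q}$ be the sign of its label. Then every algorithm with at most $N$ expected queries has root mean square error at least $A/(128\sqrt N)$ on this random instance.*

*Proof.* Reveal everything except the signs, and let each query reveal the sign on which it depends. Let $\nu_j$ be the sum of $\mu_{\tau Q}$ over the pairs with label $j$. Then

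$$
\mathbb E\sum_j\nu_j^2\le\mathbb E\sum_{\tau,Q}\mu_{\tau Q}^2+\frac1B\le\frac1{64N}.
$$

Let $U$ be the set of labels whose signs are never revealed. Two applications of Cauchy–Schwarz give

$$
\mathbb E\sum_{j\notin U}\nu_j\le\Big(N\,\mathbb E\sum_j\nu_j^2\Big)^{1/2}\le\frac18.
$$

Therefore $\mathbb E\sum_{j\in U}\nu_j\ge1/8$.

Condition on all revealed information and on the algorithm's randomness. Its output is then fixed, while the signs in $U$ remain independent and uniform. By (6), changing $\varepsilon_j$ from $-1$ to $1$ increases $t$-CV by at least $2A\nu_j$. So the conditional expectation of $(t\text{-CV}-\text{output})\,\varepsilon_j$ is at least $A\nu_j$ for each $j\in U$.

By Bessel's inequality, the conditional mean square error is at least $A^2\sum_{j\in U}\nu_j^2$. Finally,

$$
A^2\,\mathbb E\sum_{j\in U}\nu_j^2\ge\frac{A^2}B\Big(\mathbb E\sum_{j\in U}\nu_j\Big)^2\ge\frac{A^2}{128^2N}.\qquad∎
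$$

### B.4 Parts (a) and (b)

Fix a partition. Take $D=t$, and let $a_j$ be the $i$-th coordinate vector for $j\in W_i$. For distinct $i,i'\ge1$,

$$
\|\bar a_i-\bar a_{i'}\|=\frac{\sqrt2}{t-1},\qquad\|\bar a_i-\bar a_0\|=\frac1{\sqrt{t(t-1)}}.
$$

Let $h=1/(2t)$. The closed balls of radius $h$ about $\bar a_1,\dots,\bar a_t$ are disjoint and exclude $\bar a_0$. Use them as cells, with bumps $\phi(\|x-\bar a_i\|^2/h^2)$. Here $\phi$ is a fixed smooth function with values in $[0,1]$, supported in $[-\frac12,\frac12]$, with $\phi(0)=1$. The required operator norm bounds hold independently of $D$.

Now $\sum\mu_{\tau Q}=1$ and $\mu_{\tau Q}\le16/(Mt)$. For $N\le Mt/4096$, this gives $\sum\mu_{\tau Q}^2\le1/(256N)$. Lemma B.1 with $A=\kappa(2t)^{-k}$ bounds the average error from below, so some instance satisfies (b).

For (a), note that $b_Q(x(\alpha))=1$ in (5). Thus $t\text{-CV}=A\sum\mu_{\tau Q}\varepsilon_{\tau Q}$. Run the deterministic algorithm with all coefficients zero. Its queries touch coefficients of total $\mu$-mass at most $1/2$. Setting the untouched coefficients all to $1$, or all to $-1$, leaves its answers unchanged. The two resulting CV scores differ by at least $A$, so one of the two errors is at least $A/2$. ∎

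### B.5 Part (c)

Here the instance must not depend on the partition. Let $D\ge7$ be the least integer with $(13/16)^D\le M/(4096N)$. Then $D\le C\log(2+N/M)$.

Draw the $a_j$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. The cells are the half-open cubes of a grid with side $\lambda=\frac12(ntD)^{-1/2}$, translated by an independent uniform shift.

Put $w=\lambda/(4D)$. Choose a smooth function $[0,\lambda]\to[0,1]$ that vanishes near the endpoints, equals $1$ on $[w,\lambda-w]$, and has $j$-th derivative bounded by $Cw^{-j}$ for $j\le k+1$. On each cube, let $b_Q$ be the product of $D$ translates of this function, one per coordinate. On the cube containing $\bar a_0$, set $b_Q=0$ instead.

Bounding the operator norm by the Frobenius norm gives $\|\nabla^jb_Q\|\le CD^{j/2}w^{-j}$. We may therefore take

$$
h=\frac w{\sqrt D}=\frac1{8D^2\sqrt{nt}}.
$$

Fix any partition, and distinct $i,i'\in\{0,\dots,t\}$. The coordinates of $\bar a_i-\bar a_{i'}$ are independent Rademacher sums. Each has variance at least $m/(n^2D)=4\lambda^2$, and fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, each exceeds $\lambda$ in absolute value with probability at least $3/16$. Hence

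$$
\Pr(\bar a_i\text{ and }\bar a_{i'}\text{ share a cell})\le(13/16)^D.\tag{7}
$$

Because the shift is uniform, $\bar a_i$ is at distance at least $w$ from every face of its cube with probability $(1-\frac1{2D})^D\ge\frac12$. Applying (7) with $i'=0$,

$$
\mathbb E\sum_{\tau,Q}\mu_{\tau Q}\ge\frac12-\Big(\frac{13}{16}\Big)^7\ge\frac14.
$$

Since $\sum_\tau\omega_{i\tau}\omega_{i'\tau}\le16/M$, (7) also gives

$$
\mathbb E\sum_{\tau,Q}\mu_{\tau Q}^2\le\frac{16}M\Big(\frac1t+\Big(\frac{13}{16}\Big)^D\Big)\le\frac1{128N}.
$$

Lemma B.1 thus applies to every partition, with the same distribution of instances. Averaging the squared error over partitions, we find one instance whose root mean square error under a random partition is at least

$$
\frac{\kappa h^k}{128\sqrt N}\ge\frac{c_k}{(nt)^{k/2}\sqrt N\,\log^{2k}(2+N/M)}.\qquad∎
$$
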